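\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf Shape-Constrained Multivariate Density Estimation:\\ Minimax Rates for Warped Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density with a prescribed number of modes can be modelled by composing a template with a diffeomorphism and normalizing. We determine how well such densities can be estimated in dimension $d\ge2$, when the warp and its inverse lie in a H\"older ball of order $\beta\ge1$. Let the template be the maximum of $M$ unknown radially nonincreasing functions, possibly discontinuous, with a fixed bound on their height and support. The minimax squared Hellinger risk is then of exact order $n^{-\rho}$, where
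\[
\rho=\min\Big\{\frac23,\ \frac{\beta+1}{\beta+d+1},\ \frac{\beta}{\beta+d-1}\Big\}.
\]
Thus the univariate rate $n^{-2/3}$ survives in dimension $d$ exactly when $\beta\ge2d-1$. For $d-1<\beta<2d-1$ the problem is polynomially harder than estimating a monotone density, a positive $\beta$-smooth density or a $\beta$-smooth boundary. Maximum likelihood over the class, with no sieve or penalty, attains the rate for every $\beta\ne d-1$, and up to a logarithm for $\beta=d-1$. For an arbitrary known template that is bounded and compactly supported, we give a formula for the minimax risk that is correct up to one logarithmic factor.
\end{abstract}

\tableofcontents

\section{Introduction}

Knowledge of the shape of a density can take the place of a smoothness assumption. A bounded monotone density on an interval can be estimated with squared Hellinger risk of order $n^{-2/3}$, however many jumps it has, and this order is optimal \citep{Gre56,Bir87}. The theory extends to univariate densities with several modes: see \citet{BB16} for risk bounds and \citet{AJ22} for computation. Much less is known about multimodal densities of several variables.

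\citet{DPJS18} proposed a geometric model for univariate densities with $M$ modes. They compose a template with a diffeomorphism, normalize, and fit the warp and the heights of the template by sieve maximum likelihood. Their analysis assumes that the density is smooth. The construction makes sense in every dimension. For $d\ge2$, however, the warp has to be restricted, because volume-preserving diffeomorphisms approximate arbitrary measure-preserving rearrangements \citep{BG03}. This leads to the question studied here. How regular must the warp be for a modality constraint to achieve in $d$ dimensions what it achieves on the line, and what is the best accuracy when the warp is less regular?

Several lines of work come close. \citet{Sag82}, \citet{Pol95} and \citet{XS21} estimate densities whose level sets belong to a prescribed family. \citet{BDJ19} obtain the univariate rate for a monotone function of an unknown linear index. \citet{AC12} and \citet{WM22} estimate densities by transporting a reference measure, the latter with minimax rates for smooth positive densities. Sets with a $\beta$-smooth boundary can be estimated at the rate $n^{-\beta/(\beta+d-1)}$ \citep{KT93,MT95}, which corresponds to a template with one jump.

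Closest to our problem are the results of \citet{JLT09} and \citet{BB14} on compositions $g\circ\varphi$ of two unknown functions. They rely on a modulus of continuity for the outer function $g$. A shape constraint provides no such modulus. To our knowledge, the minimax rate for a merely monotone $g$ and a nonparametric smooth $\varphi$ has not been determined before.

\subsection{Summary of results}

Let $d\ge2$, and let the warp and its inverse lie in a H\"older ball of order $\beta\ge1$. All templates are bounded and supported in the unit cube.

First, we find the exact minimax rate when the template is an unknown maximum of $M$ radially nonincreasing functions. There are three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Smoothness of the warp & Squared Hellinger risk & Source of the difficulty\\
\hline
$1\le\beta\le d-1$ & $n^{-\beta/(\beta+d-1)}$ & one large jump\\
$d-1\le\beta\le2d-1$ & $n^{-(\beta+1)/(\beta+d+1)}$ & many small jumps\\
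$\beta\ge2d-1$ & $n^{-2/3}$ & the unknown radial profile\\
\hline
\end{tabular}
\end{center}
One might expect the answer to be the slowest of the three classical rates $n^{-2/3}$, $n^{-2\beta/(2\beta+d)}$ and $n^{-\beta/(\beta+d-1)}$. This is false throughout the interior of the middle regime. For $d=\beta=2$ all three equal $n^{-2/3}$, whereas the true rate is $n^{-3/5}$.

Second, maximum likelihood over the class attains these rates, except that our bound loses a logarithm at $\beta=d-1$. This includes the range $\beta<d-1$, where the entropy integral diverges and the general theory gives a slower rate \citep{BM93}. A second estimator attains the rates for all $\beta\ge1$ without knowing $\beta$. Both return a warped template with at most $M$ modes.

Third, for every known template we determine the minimax risk over its orbit, up to one logarithmic factor. As an application, consider planar templates with a connected zero set and a $C^1$ square root of bounded variation. For $\beta\ge2$, bounding their number of local extrema improves the worst-case rate from $n^{-\beta/(\beta+2)}$ to $n^{-(\beta+1)/(\beta+3)}$.

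\subsection{Overview}

Section~\ref{sec:geom} defines the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:rates} states the rates under a modality constraint. Section~\ref{sec:general} treats arbitrary templates, Section~\ref{sec:plane} gives the planar application, and Section~\ref{sec:disc} discusses limitations. The risk bounds are proved in the appendices.

\section{A Geometric Description of Multimodal Densities}
\label{sec:geom}

Throughout, $d\ge2$, $\beta\ge1$, $n\ge2$ and $m=\lceil\beta\rceil-1$. For a real or vector valued function $f$, the norm $\|f\|_\beta$ is the largest supremum norm of its partial derivatives of order at most $m$, plus the largest $(\beta-m)$-H\"older seminorm of those of order $m$. We observe independent $X_1,\dots,X_n$ with density $p$, and write
\[
h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2,\qquad
R_n(\cP)=\inf_{\hat p}\sup_{p\in\cP}\E_p\,h^2(\hat p,p).
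\]
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the class under discussion. They never depend on $n$ or on an individual template.

For $L>0$, let $\Gamma=\Gamma(\beta,L)$ be the set of homeomorphisms $\gamma$ of $\real^d$ such that
\[
\|\gamma-\id\|_\beta\le L,\qquad \|\gamma^{-1}-\id\|_\beta\le L .
\]
We call them \emph{warps}. A warp and its inverse are $(1+dL)$-Lipschitz, so
\begin{equation}\label{eq:jac}
\int f\circ\gamma\asymp\int f\qquad\text{for all Borel }f\ge0 .
\end{equation}
A \emph{template} is a bounded Borel probability density $q$ that vanishes outside $[0,1]^d$. Using the action of \citet{DPJS18}, we set
\[
(q,\gamma)=\frac{q\circ\gamma}{\int q\circ\gamma},\qquad
\cO(q)=\{(q,\gamma):\gamma\in\Gamma\},
\]
and call $\cO(q)$ the orbit of $q$. All these densities vanish outside the cube $\Omega$ that is centred at the origin and has half-side $\lceil1+2L\rceil$.

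A density $p$ has \emph{at most $M$ modes} if some set of $M$ points meets every connected component of every nonempty set $\{p>t\}$, $t>0$. Let $\cQ_M$ consist of the templates
\begin{equation}\label{eq:template}
q(x)=\max_{1\le j\le M}g_j(|x-a_j|),\qquad a_j\in[0,1]^d,\quad g_j:[0,\infty)\to[0,B]\ \text{nonincreasing}.
\end{equation}
The profiles $g_j$ play the role of the height ratio vector in the univariate model. Our main class is
\[
\cP_M=\cP_M(\beta,L,B)=\bigcup_{q\in\cQ_M}\cO(q).
\]

The upper bounds hold for a larger class that involves no radial symmetry. For $K\ge1$, let $\Phi$ be the set of functions $\varphi:\Omega\to\real$ such that
\begin{equation}\label{eq:margin}
\|\varphi\|_\beta\le K,\qquad \vol\{x\in\Omega:\varphi(x)\in I\}\le K|I|\quad\text{for every interval }I .
\end{equation}
Let $\cC_M$ be the set of densities on $\Omega$ of the form $\max_{j\le M}g_j\circ\varphi_j$, with $\varphi_j\in\Phi$ and $g_j:\real\to[0,K]$ nonincreasing.

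\begin{theorem}\label{thm:shape}
Every member of $\cP_M$ has at most $M$ modes. There is $K_0=K_0(d,\beta,L,B)$ such that $\cP_M\subset\cC_M$ whenever $K\ge K_0$.
\end{theorem}

\begin{proof}
A superlevel set of \eqref{eq:template} is a union of balls centred at some of the $a_j$. Each component of its preimage under $\gamma$ therefore contains a point $\gamma^{-1}(a_j)$.

For the inclusion, put $\varphi_j=|\gamma-a_j|^2$. Its H\"older norm on $\Omega$ is bounded, by the product rule. By \eqref{eq:jac} and polar coordinates,
\[
\vol\{x\in\Omega:\varphi_j(x)\in I\}\lesssim\int_{I\cap[0,C]}t^{d/2-1}\,dt\lesssim|I|,
\]
since $d\ge2$. Finally, $t\mapsto g_j(\sqrt{t_+})/\int q\circ\gamma$ is nonincreasing and at most $CB$.
\end{proof}

\section{Estimation of the Template and the Warp}
\label{sec:est}

\subsection{Finite Representation of Warping Functions}

A warp must be known accurately where the template changes quickly, and only roughly elsewhere. We therefore describe it on a partition of variable resolution.

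Let $\cD_j$, $j\ge0$, be the set of dyadic cubes of side $2^{-j}$ in $\Omega$. A cube $Q$ has centre $x_Q$ and side $\ell_Q$, and $sQ$ is the concentric cube of side $s\ell_Q$. A \emph{dyadic partition} $\Pi$ is obtained from $\cD_0$ by finitely many splits of a cube into its $2^d$ children. The cubes that occur in this process are the \emph{nodes} of $\Pi$. There are at most $2\#\Pi$ of them.

The following lemma is a tree version of the coding of \citet{KT59}, in the spirit of \citet{BS67} and \citet{CDDD01}.

\begin{lem}\label{lem:code}
Fix $K,\delta>0$. For every dyadic partition $\Pi$, the maps $f$ from $\Omega$ to $\real$ (or to $\real^d$) with $\|f\|_\beta\le K$ can be divided into at most $\exp(C\#\Pi)$ groups, such that two maps in one group differ by at most $\delta\ell_Q^\beta$ on each $Q\in\Pi$. The number of dyadic partitions with at most $N$ cubes is at most $\exp(CN)$.
\end{lem}

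\begin{proof}
Place a regular grid of $(m+2)^d$ points on each dyadic cube $Q$. The \emph{label} of $f$ on $Q$ is the list of integer parts of the coordinates of $f/\ell_Q^\beta$ at these points.

Suppose that $f$ and $f'$ have the same label on $Q$. Then $f-f'$ is $O(\ell_Q^\beta)$ on the grid. By Taylor's formula, it is also within $O(\ell_Q^\beta)$ of a polynomial of degree at most $m$ on $Q$. For such polynomials, the maxima of the absolute value over the grid and over $Q$ are equivalent norms, with constants independent of $Q$ by scaling. Hence $|f-f'|\le C_0\ell_Q^\beta$ on $Q$.

It follows that the label on $Q$ leaves boundedly many possibilities for the label on each child. On a unit cube there are boundedly many labels, since $|f|\le K$. Choose $k$ with $C_02^{-k\beta}\le\delta$, and subdivide every cube of $\Pi$ through $k$ further generations. Group the maps by their labels on all nodes of the refined partition. There are at most $2^{kd+1}\#\Pi$ nodes, which proves the first claim. For the second, a partition is determined by one bit for each node, recording whether it is split.
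\end{proof}

\subsection{The Estimators}

Let $\cP$ be $\cP_M$ or $\cC_M$. A \emph{maximum likelihood estimator} over $\cP$ is any $\hat p\in\cP$ with
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\log\hat p(X_i)\ge\sup_{p\in\cP}\sum_{i=1}^n\log p(X_i)-1 .
\end{equation}
The supremum is finite because the class is uniformly bounded. If $\hat p$ is not measurable, expectations are outer expectations.

Our other estimators select a density from a finite list by robust tests. We use the following known result \citep{Bir06,BB18}. Given finitely many densities $p_k$ and numbers $D_k\ge0$ with $\sum_ke^{-D_k}\le1$, there is an estimator $\tilde p$ with values in $\{p_k\}$ such that, for every density $p$,
\begin{equation}\label{eq:select}
\E_p\,h^2(\tilde p,p)\le C\min_k\Big\{h^2(p,p_k)+\frac{1+D_k}{n}\Big\}.
\end{equation}
Here $C$ is universal. Unless stated otherwise, $D_k$ is the logarithm of the length of the list.

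\section{Asymptotic Convergence Results}
\label{sec:rates}

The results of this section hold under the following assumptions.
\begin{itemize}
\item Assumption 1: $d\ge2$, $\beta\ge1$, $L>0$ and $M\ge1$ are fixed.
\item Assumption 2: $B$ is fixed and $B\ge3/v_d$, where $v_d$ is the volume of a ball of radius $1/2$.
\item Assumption 3: $K$ is fixed and $K\ge K_0$.
\end{itemize}
The inequality in Assumption 2 only ensures that the class is large enough for the lower bounds. Define
\[
\rho_0=\min\Big\{\frac{\beta+1}{\beta+d+1},\ \frac{\beta}{\beta+d-1}\Big\},\qquad
\rho=\min\{2/3,\ \rho_0\}.
\]

\begin{theorem}\label{thm:minimax}
Under Assumptions 1--3,
\[
R_n(\cP_M)\asymp R_n(\cC_M)\asymp n^{-\rho},\qquad
\sup_{q\in\cQ_M}R_n(\cO(q))\asymp n^{-\rho_0}.
\]
\end{theorem}

In particular, when $\beta\le2d-1$, revealing the template does not improve the worst-case rate.

\begin{theorem}\label{thm:mle}
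Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] Let $\cP$ be $\cP_M$ or $\cC_M$. Every estimator satisfying \eqref{eq:mle} obeys
\[
\sup_{p\in\cP}\E_p\,h^2(\hat p,p)\lesssim
\begin{cases}n^{-\rho},&\beta\ne d-1,\\ n^{-\rho}\log n,&\beta=d-1.\end{cases}
\]
\item[(b)] There is an estimator, depending only on $d$ and $M$, whose values are warped templates with at most $M$ modes and whose maximal risk over $\cP_M(\beta,L,B)$ is $O(n^{-\rho})$ for every $\beta\ge1$, $L$ and $B$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:minimax} and~\ref{app:mle}. The middle exponent comes from a terraced template, whose steps have height and spacing of order $\ell$. On each cube of side $\ell$, the warp can move the steps by about $\ell^\beta$. This changes the density by about $\ell^2\cdot\ell^{d-1}\ell^\beta$ in squared Hellinger distance, which cannot be reliably detected when $\ell^{\beta+d+1}\asymp1/n$. Summing over $\ell^{-d}$ cubes gives $n^{-(\beta+1)/(\beta+d+1)}$. This least favourable template depends on $n$. The main work in the upper bound is Lemma~\ref{lem:bracket}, which shows that no arrangement of steps across scales is harder than both the terraces and a single jump.

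\section{Extension to Arbitrary Templates}
\label{sec:general}

We now drop all assumptions on the shape of the template. For a dyadic cube $Q$, let
\[
\Delta_q(Q)=\sup_{|z|\le\ell_Q^\beta}\int_{3Q}\Big(\sqrt{q(x+z)}-\sqrt{q(x)}\Big)^2dx .
\]
This is the effect on $q$ of the displacement that a warp can make at the scale of $Q$. Let $J$ be the least integer with $\|q\|_\infty(3\cdot2^{-J})^d\le1/n$, and put
\[
s_j(q)=\sum_{Q\in\cD_j}\min\Big\{\Delta_q(Q),\frac1n\Big\},\qquad
\Lambda_n(q)=\sum_{j=0}^Js_j(q).
\]
The sum has the form of the ideal risk of \citet{DJ94}, with $\Delta_q(Q)$ in place of a squared wavelet coefficient.

\begin{theorem}\label{thm:orbit}
Let $d\ge2$, $\beta\ge1$ and $L>0$. The following hold with constants that depend only on $d,\beta,L$.
\begin{enumerate}
\item[(a)] For every template $q$,
\[
\frac{\Lambda_n(q)}{\log(2n\|q\|_\infty)}\ \lesssim\ \sup_{j\ge0}s_j(q)\ \lesssim\ R_n(\cO(q))\ \lesssim\ \Lambda_n(q).
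\]
\item[(b)] Let $\cQ$ be a family of templates, and let $N(\epsilon)$ be the smallest size of a subset of $\cQ$ that is $\epsilon$-dense in $\cQ$ for $h$. For every $\epsilon>0$,
\[
R_n\Big(\bigcup_{q\in\cQ}\cO(q)\Big)\lesssim\epsilon^2+\frac{\log N(\epsilon)}{n}+\sup_{q\in\cQ}\Lambda_n(q).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:orbit}. The risk in (b) is at least $R_n(\cQ)$, and at least the risk of each orbit. So for a uniformly bounded family whose minimax risk is given by its entropy, the costs of an unknown template and of an unknown warp add, up to a logarithm.

The logarithm disappears for templates that scale regularly. Let $a>D>0$. Suppose that, at each small scale $\ell$, $\Delta_q$ is $O(\ell^a)$, vanishes outside $O(\ell^{-D})$ cubes, and is at least $c\ell^a$ on at least $c\ell^{-D}$ cubes. Then $s_j\asymp\ell^{-D}\min(\ell^a,1/n)$ for $\ell=2^{-j}$, and (a) gives $R_n(\cO(q))\asymp n^{-1+D/a}$, with constants that also depend on those in the hypothesis. The pairs $(D,a)=(d,d+2\beta)$ and $(d-1,d-1+\beta)$ give the classical rates for smooth densities and for smooth boundaries.

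\section{Application to Planar Templates}
\label{sec:plane}

Theorem~\ref{thm:orbit} lets us measure the value of a modality constraint when the contours of the template need not be circular. Let $d=2$. Let $\cV$ be the set of templates $q\le B$ such that $\{q=0\}$ is connected, $\sqrt q\in C^1(\real^2)$ and $\int|\nabla\sqrt q|\le V$. Let $\cV_M$ consist of those $q\in\cV$ that have at most $M$ points of local extremum in $\{q>0\}$.

\begin{theorem}\label{thm:plane}
Let $d=2$, and fix $\beta\ge2$, $L>0$, $M\ge1$ and sufficiently large constants $B,V$. Then
\[
\sup_{q\in\cV}R_n(\cO(q))\asymp n^{-\beta/(\beta+2)},\qquad
\sup_{q\in\cV_M}R_n(\cO(q))\asymp n^{-(\beta+1)/(\beta+3)}.
\]
\end{theorem}

In this setting, a bound on the number of extrema is worth exactly one derivative of the warp. The proof is in Appendix~\ref{app:plane}.

\section{Discussion}
\label{sec:disc}

Warped templates carry the main benefit of univariate shape constraints into higher dimensions. The density need not be continuous, and maximum likelihood needs no bandwidth. Smoothness is required only of the warp, and order $2d-1$ is necessary and sufficient for the univariate rate.

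The results have several limitations. They are statistical: we do not give an efficient algorithm for either estimator. The number of modes is fixed, and we have not sought the best dependence of the constants on $M$ or $d$. The likelihood is maximized over a class with given $\beta$, $L$ and $B$, and we do not know whether its logarithmic loss at $\beta=d-1$ is real. Finally, the logarithmic gap in Theorem~\ref{thm:orbit} remains for general templates, although it is absent from Theorems~\ref{thm:minimax} and~\ref{thm:plane}.

\appendix

\section{Proof of Theorem~\ref{thm:orbit}}
\label{app:orbit}

Write $u=\sqrt q$, and let $\|\cdot\|$ be the $L^2$ norm. We use the elementary inequality
\begin{equation}\label{eq:norm}
\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|v\|}.
\end{equation}

\begin{lem}\label{lem:net}
For every template $q$ and dyadic partition $\Pi$, there are at most $\exp(C\#\Pi)$ members of $\cO(q)$ such that every member of $\cO(q)$ is within squared Hellinger distance $C\sum_{Q\in\Pi}\Delta_q(Q)$ of one of them.
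\end{lem}

\begin{proof}
Group the warps by applying Lemma~\ref{lem:code} to $(\gamma^{-1}-\id)|_\Omega$, with $\delta=1/(2+2dL)$. Choose one warp from each nonempty group. Let $\tilde\gamma$ represent the group of $\gamma$, and put $T=\tilde\gamma\circ\gamma^{-1}$. For $x\in Q\in\Pi$,
\[
|T(x)-x|\le(1+dL)\,|\gamma^{-1}(x)-\tilde\gamma^{-1}(x)|\le r:=\ell_Q^\beta/2 .
\]
Let $e(x,s)$ be the average of $(u(y)-u(x))^2$ over $y$ in the ball $B(x,s)$. Average the inequality
\[
(u(x)-u(Tx))^2\le2(u(x)-u(y))^2+2(u(y)-u(Tx))^2
\]
over $y\in B(x,r)\subset B(Tx,2r)$. This gives
\[
(u(x)-u(Tx))^2\le2e(x,r)+2^{d+1}e(Tx,2r).
\]
The map $T$ is bi-Lipschitz with bounded constants, and $T(Q)\subset3Q$. A change of variables and Fubini's theorem yield
\[
\int_Q(u-u\circ T)^2\lesssim\int_{3Q}\big(e(x,r)+e(x,2r)\big)\,dx\le2\Delta_q(Q).
\]
Both $u$ and $u\circ T$ vanish outside $\Omega$, because $|T-\id|\le2L$. By \eqref{eq:jac},
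\[
\|u\circ\gamma-u\circ\tilde\gamma\|^2\lesssim\|u-u\circ T\|^2\lesssim\sum_{Q\in\Pi}\Delta_q(Q).
\]
Since $\|u\circ\gamma\|\asymp1$, the lemma follows from \eqref{eq:norm}.
\end{proof}

\paragraph{Upper bounds.}
Start from $\cD_0$ and split a cube whenever $\Delta_q(Q)>1/n$. Since $\Delta_q(Q)\le\|q\|_\infty(3\ell_Q)^d$, no cube of $\cD_J$ is split. Let $\Pi$ be the resulting partition. Each split cube contributes $1/n$ to $\Lambda_n(q)$, and each $Q\in\Pi$ contributes $\Delta_q(Q)$. A unit shift along a coordinate axis shows that $\Delta_q([0,1]^d)\ge1$, so $\Lambda_n(q)\ge1/n$. Therefore
\[
\frac{\#\Pi}{n}+\sum_{Q\in\Pi}\Delta_q(Q)\lesssim\Lambda_n(q).
\]
Lemma~\ref{lem:net} and \eqref{eq:select} give the last inequality in (a).

For (b), take the union of these lists over an $\epsilon$-dense subset of $\cQ$ of size $N(\epsilon)$. By \eqref{eq:jac} and \eqref{eq:norm}, $h((q,\gamma),(q',\gamma))\lesssim h(q,q')$. Now apply \eqref{eq:select}.

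\paragraph{Lower bounds.}
The first inequality in (a) holds because $J+1\lesssim\log(2n\|q\|_\infty)$. For the second, we construct volume-preserving warps, so that no normalization is needed.

Let $\chi$ be smooth, equal to one on $[-4,4]^d$, and compactly supported in $(-5,5)^d$. For a unit vector $\nu$, define a vector field $Y$ by
\[
Y_i(x)=\frac1{d-1}\sum_{l=1}^d\partial_l\big[\chi(x)(\nu_ix_l-\nu_lx_i)\big].
\]
It is divergence free by antisymmetry, and it equals $\nu$ on $[-4,4]^d$. Its flow $F^\nu_t$ preserves volume and is the identity outside $(-5,5)^d$. For $|t|\le1$ we have $F_t^\nu(x)=x+t\nu$ on $[-3,3]^d$. For such $t$, the derivatives of $F^\nu_t-\id$ of order at most $m+1$ are bounded by $C|t|$, uniformly in $\nu$.

Fix $j$, put $\ell=2^{-j}$, and let $k\ge1$ be an integer to be chosen. For $Q\in\cD_j$ with $\Delta_q(Q)>0$, choose $z$ with $|z|\le\ell^\beta$ that attains at least half the supremum defining $\Delta_q(Q)$. Since $|z|\le\ell$, telescoping gives
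\[
\|u(\cdot+z)-u\|_{L^2(3Q)}\le k\,\|u(\cdot+z/k)-u\|_{L^2(5Q)} .
\]
Put $\nu=z/|z|$ and $\gamma_{Q,t}(x)=x_Q+\ell F^\nu_t((x-x_Q)/\ell)$. At $t_0=|z|/(k\ell)$, this map is the translation by $z/k$ on $5Q$. Hence $\|u\circ\gamma_{Q,t_0}-u\|^2\ge\Delta_q(Q)/(2k^2)$.

The map $t\mapsto u\circ\gamma_{Q,t}$ is continuous in $L^2$, because the flow preserves volume and continuous functions of compact support are dense. We can thus choose $t\in[0,t_0]$ so that $\gamma_Q=\gamma_{Q,t}$ satisfies
\[
\|u\circ\gamma_Q-u\|^2=\alpha_Q:=\frac{\min\{\Delta_q(Q),1/n\}}{2k^2}.
\]
If $\Delta_q(Q)=0$, let $\gamma_Q=\id$ and $\alpha_Q=0$.

Divide $\cD_j$ into $10^d$ families according to the position of the cubes modulo $10\ell$. Within one family, the cubes $10Q$ have disjoint interiors. One family $\mathcal A$ satisfies $\sum_{Q\in\mathcal A}\alpha_Q\ge10^{-d}s_j(q)/(2k^2)$. For $\sigma\in\{0,1\}^{\mathcal A}$, let $\gamma_\sigma$ equal $\gamma_Q$ on $10Q$ when $\sigma_Q=1$, and the identity elsewhere.

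Since $t_0\le\ell^{\beta-1}/k$, the derivatives of order $i\le m+1$ of $\gamma_\sigma^{\pm1}-\id$ are bounded by $C\ell^{\beta-i}/k$. Interpolating between orders $m$ and $m+1$ gives $\|\gamma_\sigma^{\pm1}-\id\|_\beta\le C/k$. We fix $k=k(d,\beta,L)$ so that all $\gamma_\sigma$ lie in $\Gamma$. Then $p_\sigma=q\circ\gamma_\sigma\in\cO(q)$.

We finish with the argument of \citet{Ass83}. Let $\sigma$ and $\sigma'$ differ only at $Q$. Their densities agree outside $10Q$, and $h^2(p_\sigma,p_{\sigma'})=\alpha_Q\le1/(2n)$. The Hellinger affinity of the two sample distributions is $(1-\alpha_Q/2)^n\ge3/4$, so
\[
\int\min(dP_\sigma^n,dP_{\sigma'}^n)\ge\tfrac12\big(\tfrac34\big)^2>\tfrac14 .
\]
For any estimate, its losses on $10Q$ against $p_\sigma$ and $p_{\sigma'}$ sum to at least $\alpha_Q/2$. The average of the two risks on $10Q$ is therefore at least $\alpha_Q/16$. Averaging over $\sigma$ and summing over $Q\in\mathcal A$ gives $R_n(\cO(q))\gtrsim s_j(q)$. \qed

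\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

Put
\[
\kappa=\max\Big\{\frac{2d}{\beta+1},\ \frac{2(d-1)}{\beta}\Big\},\qquad\bar\kappa=\max\{1,\kappa\},
\]
so that $\rho_0=2/(2+\kappa)$ and $\rho=2/(2+\bar\kappa)$. A bracket $[f^-,f^+]$ is the set of functions lying pointwise between $f^-$ and $f^+$. Its size is $\|f^+-f^-\|_{L^2(\Omega)}$.

\begin{lem}\label{lem:bracket}
Let $G:\real\to[0,1]$ be nonincreasing, and let $0<\epsilon\le1$. The class $\{G\circ\varphi:\varphi\in\Phi\}$ is covered by $\exp(C\epsilon^{-\kappa})$ brackets of size at most $\epsilon$, where $C$ does not depend on $G$. The ends of the brackets take their values in the range of $G$.
\end{lem}

\begin{proof}
Write $\mu([s,t])=G(s)-G(t)$. Fix $0<\eta\le1$, and put $\theta=1-\rho_0$. Thus $\theta=d/(\beta+d+1)$ if $\beta\ge d-1$, and $\theta=(d-1)/(\beta+d-1)$ otherwise.

Given $\varphi\in\Phi$ and a dyadic cube $Q$, let $I_Q$ be a dyadic interval of length $\ell_Q$ that contains $\varphi(x_Q)$. For an interval $I$, let $I^*$ be the concentric interval of length $b|I|$. The members of $\Phi$ are uniformly Lipschitz. We can therefore fix an odd integer $b=b(d,K)$ such that $I_Q^*$ contains every point within distance $\ell_Q$ of $\varphi(Q)$.

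\emph{Step 1: counting intervals.} Call a dyadic interval $I$ \emph{heavy} if it has length at most one, meets $[-K,K]$, and satisfies $\mu(I^*)^2|I|^{\beta+d-1}>\eta$. We claim that
\begin{equation}\label{eq:W}
W:=\sum_{I\text{ heavy}}|I|^{1-d}\lesssim\eta^{-\theta}.
\end{equation}
Call a dyadic interval $A\subset[-K-b,K+b]$ of length at most one \emph{active} if $\mu(A)^2|A|^{\beta+d-1}>\eta/b^2$. If $I$ is heavy, one of the $b$ dyadic intervals of length $|I|$ that make up $I^*$ is active. Each active interval arises from at most $b$ heavy ones. So $W\le b\sum_{A\text{ active}}|A|^{1-d}$.

There are finitely many active intervals, since $\mu\le1$. Each contains a minimal one, and the minimal ones do not overlap. Because $d\ge2$, the sum of $|A'|^{1-d}$ over the dyadic intervals $A'\supset A$ is at most $2|A|^{1-d}$. Hence
\[
W\lesssim\sum_{A\text{ minimal}}|A|^{1-d}
\lesssim\eta^{-\theta}\sum_{A\text{ minimal}}\mu(A)^{2\theta}\,|A|^{\theta(\beta+d-1)-(d-1)} .
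\]
Over the minimal intervals, $\sum\mu(A)\le1$ and $\sum|A|\lesssim1$. If $\beta>d-1$, the exponent of $|A|$ equals $1-2\theta>0$, and H\"older's inequality bounds the last sum. If $\beta\le d-1$, that exponent is zero and $2\theta\ge1$, so the sum is at most one. This proves \eqref{eq:W}.

\emph{Step 2: a partition for each $\varphi$.} Start from $\cD_0$ and split $Q$ whenever $I_Q$ is heavy. The process stops, because heavy intervals satisfy $|I|^{\beta+d-1}>\eta$. Call the result $\Pi_\varphi$.

The cubes with $I_Q=I$ have side $|I|$ and lie in $\varphi^{-1}(I^*)$. By \eqref{eq:margin}, there are at most $Kb|I|^{1-d}$ of them. Consequently
\begin{equation}\label{eq:size}
\#\Pi_\varphi\lesssim1+W\lesssim\eta^{-\theta}.
\end{equation}

Let $r(x)=\ell_Q^\beta$ for $x\in Q\in\Pi_\varphi$. Let $\mathcal I=\{I_Q:Q\in\Pi_\varphi\}$, and fix $I\in\mathcal I$. Write $I^*=[s,s']$ and $\tau=|I|^\beta\le|I|$. By \eqref{eq:margin}, the image of Lebesgue measure on $\Omega$ under $\varphi$ has density at most $K$. Thus
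\begin{align*}
\sum_{Q\in\Pi_\varphi:\,I_Q=I}\int_Q\big(G(\varphi-\tau)-G(\varphi+\tau)\big)^2
&\le K\mu(I^*)\int_{s+\tau}^{s'-\tau}\big(G(t-\tau)-G(t+\tau)\big)\,dt\\
&\le2K\tau\,\mu(I^*)^2\ \le\ 2K\eta\,|I|^{1-d}.
\end{align*}
The last step holds because $I$ is not heavy.

Boundedly many members of $\mathcal I$ have length one. Every other member $I_Q$ meets $I_{Q'}^*$, where $Q'$ is the parent of $Q$. The interval $I_{Q'}$ is heavy and twice as long as $I_Q$, so each heavy interval accounts for boundedly many members of $\mathcal I$. Therefore $\sum_{I\in\mathcal I}|I|^{1-d}\lesssim1+W$, and
\begin{equation}\label{eq:width}
\int_\Omega\big(G(\varphi-r)-G(\varphi+r)\big)^2\lesssim\eta^{1-\theta}.
\end{equation}

\emph{Step 3: the brackets.} Classify the functions $\varphi\in\Phi$ first by $\Pi_\varphi$, and then by their group in Lemma~\ref{lem:code} for that partition, with $\delta=1$. By \eqref{eq:size}, there are at most $\exp(C\eta^{-\theta})$ classes. Choose a member $\tilde\varphi$ of each class. Every $\varphi$ in that class satisfies
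\[
G(\tilde\varphi+r)\le G\circ\varphi\le G(\tilde\varphi-r).
\]
By \eqref{eq:width} applied to $\tilde\varphi$, this bracket has squared size $O(\eta^{1-\theta})$. Take $\eta^{1-\theta}=c\epsilon^2$, and note that $2\theta/(1-\theta)=\kappa$.
\end{proof}

\begin{lem}\label{lem:entropy}
For $0<\epsilon\le1$, the class $\{\sqrt p:p\in\cC_M\}$ is covered by $\exp(C\epsilon^{-\bar\kappa})$ brackets of size at most $\epsilon$ with nonnegative ends.
\end{lem}

\begin{proof}
The nonincreasing functions from $[-K,K]$ to $[0,\sqrt K]$ are covered by $\exp(C/\epsilon)$ brackets $[G^-,G^+]$ of size $\epsilon$ in $L^2[-K,K]$ \citep[Theorem 2.7.5]{VW96}. Replace the ends by the infimum and supremum of the members of each bracket. They are then nonincreasing with values in $[0,\sqrt K]$, and we extend them to $\real$ by constants.

By \eqref{eq:margin}, $\|(G^+-G^-)\circ\varphi\|\le\sqrt K\epsilon$ for all $\varphi\in\Phi$. Apply Lemma~\ref{lem:bracket}, after rescaling, to $G^-$ and to $G^+$. If $G\in[G^-,G^+]$, then $G\circ\varphi$ lies between the lower end of a bracket containing $G^-\circ\varphi$ and the upper end of a bracket containing $G^+\circ\varphi$. This gives $\exp(C\epsilon^{-1}+C\epsilon^{-\kappa})$ brackets of size $O(\epsilon)$.

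Finally, $\sqrt p=\max_j\sqrt{g_j}\circ\varphi_j$. Taking maxima of the ends of $M$ brackets multiplies both the size and the logarithm of the number of brackets by at most $M$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\paragraph{Upper bounds.}
Choose one density from each bracket of Lemma~\ref{lem:entropy} that meets the class. By \eqref{eq:select}, the risk is $O(\epsilon^2+\epsilon^{-\bar\kappa}/n)$, which is $O(n^{-\rho})$ for $\epsilon=n^{-\rho/2}$.

Now let $q\in\cQ_M$ be known. By the proof of Theorem~\ref{thm:shape}, each $p\in\cO(q)$ satisfies $\sqrt p=w\max_jG_j\circ\varphi_j$. Here the $G_j$ are fixed nonincreasing functions bounded by $\sqrt B$, the $\varphi_j$ lie in $\Phi$, and $w$ is a bounded normalizing constant. Lemma~\ref{lem:bracket} and a grid for $w$ give an $O(\epsilon)$-dense subset of $\cO(q)$ of size at most $\exp(C\epsilon^{-\kappa})$. So $R_n(\cO(q))\lesssim n^{-\rho_0}$.

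\paragraph{Lower bounds from the warp.}
Since $\cQ_1\subset\cQ_M$, we may take $M=1$. Let $a$ be the centre of $[0,1]^d$. For an integer $k\ge1$, put $r_i=1/8+i/(8k)$ for $1\le i\le k$, and
\[
G_k(r)=\Big(1+\frac{\#\{i:r\le r_i\}}{2k}\Big)\mathbf 1\{r\le1/2\}.
\]
Let $q_k$ be the density proportional to $G_k(|x-a|)^2$. Then $q_k\le9/(4v_d)\le B$, so $q_k\in\cQ_1$. Across each sphere $|x-a|=r_i$, the function $\sqrt{q_k}$ drops by at least $1/(3k)$.

Let $Q$ be a dyadic cube of side $\ell\le1/8$ that meets one of these spheres at a point $x_0$. Let $\nu$ be the outer normal there, and put $z=\ell^\beta\nu/2$. Consider the points $x=y-s\nu$, where $y$ is on the sphere, $|y-x_0|\le\ell/2$ and $0<s<|z|$. They lie in $3Q$ and fill a volume of at least $c\ell^{d-1+\beta}$. Since $(y-a)\cdot\nu\ge1/16$, each such $x$ is inside the sphere and $x+z$ is outside. Hence
\[
\Delta_{q_k}(Q)\gtrsim k^{-2}\ell^{\beta+d-1}.
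\]

In both choices below, $\ell=2^{-j}$ is taken below a small constant depending on $d$. For $k=1$, at least $c\ell^{1-d}$ cubes meet the sphere. With $\ell\asymp n^{-1/(\beta+d-1)}$ we obtain
\[
s_j(q_1)\gtrsim\ell^{1-d}/n\asymp n^{-\beta/(\beta+d-1)}.
\]
For $k=1/\ell$, every cube contained in the shell $1/8\le|x-a|\le1/4$ meets a sphere, and there are at least $c\ell^{-d}$ such cubes. With $\ell\asymp n^{-1/(\beta+d+1)}$ we obtain
\begin{equation}\label{eq:terrace}
s_j(q_{1/\ell})\gtrsim\ell^{-d}/n\asymp n^{-(\beta+1)/(\beta+d+1)}.
\end{equation}
Theorem~\ref{thm:orbit}(a) now gives $R_n(\cP_M)\ge\sup_{q\in\cQ_M}R_n(\cO(q))\gtrsim n^{-\rho_0}$.

\paragraph{Lower bound from the profile.}
The minimax $L^1$ risk over nonincreasing densities $f\le3$ on $[0,1]$ is at least $cn^{-1/3}$ \citep{Bir87}. For such an $f$, extended by zero, the density $q(x)=f((2|x-a|)^d)/v_d$ lies in $\cQ_1$. Under $q$, the variable $(2|X-a|)^d$ has density $f$, and the direction of $X-a$ is uniform and independent of it.

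A sample from $f$ can thus be converted into a sample from $q$. An estimate of $q$ can be pushed forward to an estimate of $f$ without increasing the $L^1$ error. Randomization does not lower the minimax risk, since the loss is convex. As $h^2(p,p')\ge\|p-p'\|_1^2/4$, Jensen's inequality gives $R_n(\cP_M)\gtrsim n^{-2/3}$. The lower bounds pass to $\cC_M$ by Theorem~\ref{thm:shape}. \qed

\section{Proof of Theorem~\ref{thm:mle}}
\label{app:mle}

\paragraph{Part (a) for $\beta>d-1$.}
Let $H(\epsilon)$ be the logarithm of the least number of brackets of size $\epsilon$ that cover the square roots of the members of $\cP$. Theorem 1 of \citet{WS95} provides positive constants $c_1,\dots,c_4$ with the following property. If
\[
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(t/c_3)\,dt\le c_4\sqrt n\,\epsilon^2,
\]
then, outside an event of outer probability at most $4e^{-c_2n\epsilon^2}$, every $p'\in\cP$ with $h(p',p)\ge\epsilon$ satisfies $\prod_ip'(X_i)/p(X_i)<e^{-c_1n\epsilon^2}$.

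In this range $\bar\kappa<2$. By Lemma~\ref{lem:entropy}, the integral is $O(\epsilon^{1-\bar\kappa/2})$ for $\epsilon\le\sqrt2$. So for $Cn^{-\rho/2}\le\epsilon\le\sqrt2$, with $C$ large, the condition holds and $c_1n\epsilon^2\ge1$. By \eqref{eq:mle}, the outer probability that $h(\hat p,p)\ge\epsilon$ is then at most $4e^{-c_2n\epsilon^2}$. Integrating this bound proves the claim.

\paragraph{Part (a) for $\beta\le d-1$.}
We reduce the likelihood to empirical processes indexed by level sets. This idea was used for log-concave densities by \citet{KDR19} and \citet{Han21}. Put $\lambda=\kappa/2=(d-1)/\beta\ge1$, so that $\rho=1/(1+\lambda)\le1/2$.

Let $\mathcal S$ be the family of sets $\{p'>t\}$ with $p'\in\cC_M$ and $t>0$. Each is a union of $M$ sets of the form $\{\varphi<s\}$ or $\{\varphi\le s\}$, with $\varphi\in\Phi$ and $|s|\le K+1$. Round $s$ up to a point $s'$ of a grid of mesh $c2^{-k}$, and apply Lemma~\ref{lem:bracket} to $G=\mathbf 1_{(-\infty,s']}$ with $\epsilon^2=c2^{-k}$. The ends of the brackets are indicators. Together with \eqref{eq:margin}, this gives for each $k\ge0$ a family of at most $\exp(C2^{k\lambda})$ subsets of $\Omega$ with the following property. Every $S\in\mathcal S$ is contained in a member $S_k$ with $\vol(S_k\setminus S)\le2^{-k}$.

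Let $P$ be the true distribution and $P_n$ the empirical one. As in \citet{BM93}, put $\bar p=(\hat p+p)/2$, and let $\zeta=\log(\bar p/p)$ on $\{p>0\}$. Concavity of the logarithm and \eqref{eq:mle} give $P_n\zeta\ge-1/(2n)$. The Kullback--Leibler divergence dominates $h^2$, so $-P\zeta\ge h^2(\bar p,p)\ge h^2(\hat p,p)/16$. Moreover,
\[
\zeta+\log2=\int_0^Kw_t\,\mathbf 1\{\hat p>t\}\,dt,\qquad w_t=\frac1{t+p}.
\]
It follows that
\begin{equation}\label{eq:layer}
\frac{h^2(\hat p,p)}{16}\le\frac1{2n}+\int_0^K(P_n-P)\big(w_t\mathbf 1\{\hat p>t\}\big)\,dt .
\end{equation}
We bound the integrand by a measurable variable $Z_t\ge0$ that does not depend on $\hat p$. We use the inequalities $w_t\le1/t$, $w_tp\le1$ and $w_t^2p\le1/t$.

If $nt<1$, take $Z_t=P_nw_t$. Then $\E Z_t\le\vol(\Omega)\lesssim(nt)^{-\rho}$.

If $nt\ge1$, let $k_t$ be the least integer with $2^{-k_t}\le(nt)^{-\rho}$. With $S_{-1}=\emptyset$, every $S\in\mathcal S$ satisfies
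\[
(P_n-P)(w_t\mathbf 1_S)\le2^{-k_t}+\sum_{k=0}^{k_t}(P_n-P)\big(w_t(\mathbf 1_{S_k}-\mathbf 1_{S_{k-1}})\big).
\]
Let $Z_t$ be the right side with each term of the sum replaced by its largest absolute value over $S$. The $k$th term ranges over at most $\exp(C2^{k\lambda})$ functions. They are bounded by $1/t$ and have second moment $O(2^{-k}/t)$ under $P$. Bernstein's inequality and a union bound give
\[
\E Z_t\lesssim2^{-k_t}+\sum_{k=0}^{k_t}\bigg(\sqrt{\frac{2^{k(\lambda-1)}}{nt}}+\frac{2^{k\lambda}}{nt}\bigg).
\]
For $t\le K$, this is $O((nt)^{-\rho})$ if $\lambda>1$, and $O((nt)^{-\rho}\log n)$ if $\lambda=1$. Since $t^{-\rho}$ is integrable on $(0,K)$, inequality \eqref{eq:layer} completes the proof of (a).

\paragraph{Part (b).}
For integers $0\le i\le n$ and $1\le k\le n$, put $\beta_i=1+i/\log n$, and consider the class $\cP_M(\beta_i,k,k+3/v_d)$. Choose a smallest subset that is $n^{-\rho(\beta_i)/2}$-dense in it. Give each member a weight $D$ equal to the logarithm of the size of that subset plus $2\log(n+1)$. Apply \eqref{eq:select} to the combined list. By Theorem~\ref{thm:shape}, the output has at most $M$ modes.

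Fix $\beta,L,B$. For large $n$, some $\beta_i$ lies in $[\beta-1/\log n,\beta]$. We have $\|f\|_{\beta_i}\le C\|f\|_\beta$, so $\cP_M(\beta,L,B)\subset\cP_M(\beta_i,k,k+3/v_d)$ for some $k$ that does not depend on $n$.

The constants in Theorem~\ref{thm:shape} and Lemmas~\ref{lem:code}, \ref{lem:bracket} and~\ref{lem:entropy} stay bounded as the smoothness ranges over $[1,\beta]$. Indeed, only finitely many polynomial degrees occur, $\rho_0\ge1/d$, and the geometric sum in Step 1 depends only on $d$. So the risk is $O(n^{-\rho(\beta_i)}+n^{-1}\log n)$. This is $O(n^{-\rho(\beta)})$, because $\rho$ is Lipschitz in $\beta$. \qed

\section{Proof of Theorem~\ref{thm:plane}}
\label{app:plane}

\paragraph{Upper bounds.}
Let $u=\sqrt q$ and $\mu(E)=\int_E|\nabla u|$. For a cube $Q$ of side $\ell$ and $|z|\le\ell^\beta$, we have $\int_{3Q}|u(x+z)-u(x)|\,dx\le\ell^\beta\mu(5Q)$. Hence
\begin{equation}\label{eq:bv}
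\Delta_q(Q)\le\ell^\beta\,\mu(5Q)\,\osc_{5Q}u .
\end{equation}
For $q\in\cV$ the oscillation is at most $\sqrt B$. So $s_j(q)\lesssim\min\{\ell^\beta,\ell^{-2}/n\}$ for $\ell=2^{-j}$, and $\Lambda_n(q)\lesssim n^{-\beta/(\beta+2)}$.

For $q\in\cV_M$ we use Lebesgue's classical oscillation argument. Suppose that $7Q$ contains none of the local extrema of $q$ in $\{q>0\}$. This excludes $O(M)$ cubes at each level. For $5\le s\le7$, the maximum and the minimum of $u$ over $sQ$ are attained on its boundary. A positive extreme value cannot be attained in the interior, by assumption. If an extreme value is zero, then the connected unbounded set $\{q=0\}$ meets the boundary.

Thus $\osc_{5Q}u\le\int_{\partial(sQ)}|\nabla u|$. Averaging over $s$ gives $\osc_{5Q}u\le\mu(7Q)/\ell$, and \eqref{eq:bv} yields $\Delta_q(Q)\le\ell^{\beta-1}\mu(7Q)^2$. Using $\min\{\Delta,1/n\}\le\sqrt{\Delta/n}$, we obtain
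\[
s_j(q)\lesssim\min\big\{\ell^{-2}/n,\ \ell^{(\beta-1)/2}n^{-1/2}\big\}+M/n .
\]
Summing over $j\le J$ gives $\Lambda_n(q)\lesssim n^{-(\beta+1)/(\beta+3)}+n^{-1}\log n$. Both upper bounds now follow from Theorem~\ref{thm:orbit}(a).

\paragraph{Lower bounds.}
For fixed $j$ and $n$, the quantity $s_j(q)$ is continuous in $\sqrt q\in L^2$. It therefore suffices to bound it below at a Hellinger limit of members of the class.

The terraced template in \eqref{eq:terrace} is such a limit for $\cV_1$. To see this, approximate its profile by smooth profiles that decrease strictly on $[0,1/2]$, have zero slope at the origin and vanish from $1/2$ onwards. Their heights and variations are bounded by absolute constants. This gives the lower bound for $\cV_M$.

For $\cV$, let $\sqrt q$ be proportional to
\[
\mathbf 1_{[0,1]^2}+\sum_Q\mathbf 1_{B(x_Q,\ell^2/4)},
\]
where $Q$ runs over the $\ell^{-2}$ dyadic squares of side $\ell=2^{-j}$ in $[0,1]^2$. The displayed function is at most $2$ and has total variation $4+\pi/2$. Shrinking the large square slightly and mollifying shows that $q$ is a limit of members of $\cV$.

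Since $\beta\ge2$, a shift of length $\ell^\beta/4$ is at most the radius of the discs. It moves an area of at least $c\ell^{\beta+2}$ out of each disc and keeps that area within its square. So $\Delta_q(Q)\gtrsim\ell^{\beta+2}$ for each of the $\ell^{-2}$ squares. With $\ell\asymp n^{-1/(\beta+2)}$ we get $s_j(q)\gtrsim n^{-\beta/(\beta+2)}$, and Theorem~\ref{thm:orbit}(a) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Anderes and Coram(2012)]{AC12}
E.~Anderes and M.~Coram. A general spline representation for nonparametric and semiparametric density estimates using diffeomorphisms. arXiv:1205.5314, 2012.

\bibitem[Arias-Castro and Jiang(2022)]{AJ22}
E.~Arias-Castro and H.~Jiang. Fitting a multi-modal density by dynamic programming. arXiv:2207.11121, 2022.

\bibitem[Assouad(1983)]{Ass83}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024, 1983.

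\bibitem[Balabdaoui et~al.(2019)]{BDJ19}
F.~Balabdaoui, C.~Durot and H.~Jankowski. Least squares estimation in the monotone single index model. \emph{Bernoulli}, 25:3276--3310, 2019.

\bibitem[Baraud and Birg\'e(2014)]{BB14}
Y.~Baraud and L.~Birg\'e. Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50:285--314, 2014.

\bibitem[Baraud and Birg\'e(2016)]{BB16}
Y.~Baraud and L.~Birg\'e. Rho-estimators for shape restricted density estimation. \emph{Stochastic Process. Appl.}, 126:3888--3912, 2016.

\bibitem[Baraud and Birg\'e(2018)]{BB18}
Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.}, 46:3767--3804, 2018.

\bibitem[Birg\'e(1987)]{Bir87}
L.~Birg\'e. Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.}, 15:995--1012, 1987.

\bibitem[Birg\'e(2006)]{Bir06}
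L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

\bibitem[Birg\'e and Massart(1993)]{BM93}
L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97:113--150, 1993.

\bibitem[Birman and Solomjak(1967)]{BS67}
M.~\v{S}. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2:295--317, 1967.

\bibitem[Brenier and Gangbo(2003)]{BG03}
Y.~Brenier and W.~Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations}, 16:147--164, 2003.

\bibitem[Cohen et~al.(2001)]{CDDD01}
A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.}, 11:192--226, 2001.

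\bibitem[Dasgupta et~al.(2018)]{DPJS18}
S.~Dasgupta, D.~Pati, I.~H. Jermyn and A.~Srivastava. Shape-constrained univariate density estimation. arXiv:1804.01458, 2018.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

\bibitem[Grenander(1956)]{Gre56}
U.~Grenander. On the theory of mortality measurement, II. \emph{Skand. Aktuarietidskr.}, 39:125--153, 1956.

\bibitem[Han(2021)]{Han21}
Q.~Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.}, 49:2642--2671, 2021.

\bibitem[Juditsky et~al.(2009)]{JLT09}
A.~B. Juditsky, O.~V. Lepski and A.~B. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.}, 37:1360--1404, 2009.

\bibitem[Kolmogorov and Tikhomirov(1959)]{KT59}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

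\bibitem[Korostelev and Tsybakov(1993)]{KT93}
A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem[Kur et~al.(2019)]{KDR19}
G.~Kur, Y.~Dagan and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

\bibitem[Mammen and Tsybakov(1995)]{MT95}
E.~Mammen and A.~B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.}, 23:502--524, 1995.

\bibitem[Polonik(1995)]{Pol95}
W.~Polonik. Density estimation under qualitative assumptions in higher dimensions. \emph{J. Multivariate Anal.}, 55:61--81, 1995.

\bibitem[Sager(1982)]{Sag82}
T.~W. Sager. Nonparametric maximum likelihood estimation of spatial patterns. \emph{Ann. Statist.}, 10:1125--1136, 1982.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

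\bibitem[Wang and Marzouk(2022)]{WM22}
S.~Wang and Y.~Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.

\bibitem[Wong and Shen(1995)]{WS95}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.

\bibitem[Xu and Samworth(2021)]{XS21}
M.~Xu and R.~J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. \emph{Ann. Statist.}, 49:650--672, 2021.

\end{thebibliography}
\end{document}
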